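\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\KL}{\mathrm{KL}}

\title{Bayesian Inference Forgetting from One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Bayesian inference forgetting (BIF), due to Fu, He, Xu, and Tao, deletes a datum from a trained model by subtracting an influence function. Its main theorem says that the result is within $O(1/n^2)$ of the retrained parameter, and that the two trained parameters are joined by a unique path of minimizers with first derivative $O(1/n)$ and second derivative $O(1/n^2)$. We derive the whole theorem from one inequality, which bounds the linearization error of a gradient by its monotonicity gap. This inequality passes from single data points to their sum without a factor of $n$. The proof needs no implicit function theorem, no separate stability lemma, and no intermediate Newton step. It has explicit constants and covers deletion requests of every size. The same computation also gives an error certificate for losses that are not strongly convex.
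\end{abstract}

\section{Introduction}

A person who exercises the right to be forgotten asks that a model behave as though their data had never been collected. Retraining achieves this, but is expensive. Fu {\it et al.} \cite{fu2021} propose a cheaper procedure for Bayesian models, called {\it Bayesian inference forgetting} (BIF). If the learned parameter $\gamma_S$ minimizes an energy $F(\gamma,S)=\sum_{i=1}^n h(\gamma,z_i)+f(\gamma)$, then BIF removes $z_j$ by moving to
\[
\gamma_S+H^{-1}g,\qquad H=\nabla^2F(\gamma_S,S),\quad g=\nabla h(\gamma_S,z_j).
\]
Their main theorem follows the minimizer as the weight of $z_j$ falls from one to zero, bounds two derivatives of this path, and concludes that the update has error $O(1/n^2)$.

This paper gives a short proof of that theorem. The usual difficulty is that a Taylor remainder of the energy is $O(n\|d\|^2)$, where $d$ is the displacement, so another argument must first show that $d$ is small. We avoid the factor $n$ by measuring the remainder against the {\it monotonicity gap}:
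\begin{equation}
\bigl\|\nabla u(y)-\nabla u(x)-\nabla^2u(x)(y-x)\bigr\|
\le \kappa\,\bigl\langle \nabla u(y)-\nabla u(x),\,y-x\bigr\rangle .
\tag{$\star$}\label{eq:star}
\end{equation}
Each summand $u$ of the energy satisfies \eqref{eq:star}, and hence so does any sum of them, with the same $\kappa$.

Now let $d=\gamma_{S-\{z_j\}}-\gamma_S$. Between the two minimizers, the gradient of the retained energy changes by exactly $g$. The right side of \eqref{eq:star} is therefore just $\kappa\langle g,d\rangle$, and we get $\|Hd-g\|=O(\|d\|)$. Multiplying by $H^{-1}$ gives
\[
\|d-H^{-1}g\|=O(\|d\|/n).
\]
Since $d$ is bounded and $H^{-1}g=O(1/n)$, this shows first that $d=O(1/n)$ and then that the error is $O(1/n^2)$. Applied to two arbitrary weights of $z_j$, the same computation shows that the path is unique and differentiable, and bounds both of its derivatives.

Section \ref{sec:related} compares this argument with earlier ones, and Section \ref{sec:prelim} fixes the setting. The proof is in Section \ref{sec:guarantee}. Section \ref{sec:alg} specializes the result to variational inference and Markov chain Monte Carlo (MCMC).

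\section{Related Works}
\label{sec:related}

\textbf{Differentiating the path.}
Fu {\it et al.} \cite{fu2021} apply the implicit function theorem, differentiate the optimality condition twice, and bound each resulting term. Giordano {\it et al.} \cite{giordano2019higher} had carried out this program for derivatives of every order. Fu {\it et al.} \cite{fu2022} later state an $O(m^2/n^2)$ bound for deleting $m$ points in MCMC. We never compute the second derivative of the path. Its bound is a limit of our error estimate.

\textbf{Comparing the two minimizers.}
Shorter proofs are known for the error bound alone. Sekhari {\it et al.} \cite{sekhari2021} first prove a stability lemma, $\|d\|=O(1/n)$, and then insert it into a Taylor expansion. Wilson {\it et al.} \cite{wilson2020} and Suriyakumar and Wilson \cite{suriyakumar2022} make repeated use of an optimizer comparison lemma. Giordano {\it et al.} \cite{giordano2019swiss} and Weiner {\it et al.} \cite{weiner2026} combine stability with a perturbation bound for a Hessian averaged along a segment. Another route bounds the gradient left after one Newton step on the retained objective \cite{guo2020,koh2019,rubinstein2026}. To reach the influence function from there, one converts that gradient into a distance and then compares two inverse Hessians \cite{koh2019,rubinstein2026}.

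These proofs control two quantities of the summed objective throughout a region: its least curvature and the variation of its Hessian. Our proof replaces both by \eqref{eq:star}, and uses the curvature of the sum at the starting point only. Stability comes out of the error estimate and needs no argument of its own. The best of the earlier error bounds are already brief, so for that part of the theorem we save ingredients more than lines. For the whole theorem we also save the separate analysis of the path.

\textbf{Self-concordance.}
The idea of measuring third derivatives against curvature comes from self-concordance. Bach \cite{bach2010} introduces the variant relevant here, now called quasi-self-concordance. Its constant is known to be preserved by sums and positive scaling \cite{sun2019,doikov2023}. Fisher {\it et al.} \cite{fisher2022} apply it to the estimation of influence functions, and Doikov and Koloskova \cite{doikov2026} apply it to certified unlearning. Rubinstein and Hopkins \cite{rubinstein2026} draw on it to obtain error bounds from local curvature.

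Inequality \eqref{eq:star} is an integrated form of this condition. The closest statement we know is Lemma 2.7 of Doikov \cite{doikov2023}, which bounds the same left side by a local squared norm times an exponential factor. What we add is to keep the monotonicity gap on the right, where the optimality conditions evaluate it. No result from these works is used in our proofs.

\section{Preliminaries}
\label{sec:prelim}

Gradients are column vectors taken with respect to $\gamma\in\Gamma\subset\R^K$. We use the Euclidean norm and its operator norm.

\textbf{Energy functions.}
Let $S=\{z_1,\dots,z_n\}$ be a sample from $\mathcal Z$, and let $S'\subset S$ consist of the $m$ points to be removed. For $\tau\in[-1,0]$, put
\[
F(\gamma,S)=\sum_{i=1}^n h(\gamma,z_i)+f(\gamma),\qquad
R(\gamma)=\sum_{z\in S'}h(\gamma,z),\qquad
F_\tau=F(\cdot,S)+\tau R .
\]
We call $f$ and the functions $h(\cdot,z)$, $z\in\mathcal Z$, the {\it terms}. Each $F_\tau$ is a nonnegative combination of terms, with total weight
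\[
N_\tau=n+1+\tau m\ \ge\ n+1-m .
\]
Write $\gamma_S$ and $\gamma_{S-S'}$ for minimizers of $F_0$ and $F_{-1}=F(\cdot,S-S')$. The influence function and the output of BIF are
\[
\I_\tau(\gamma)=-\bigl(\nabla^2F_\tau(\gamma)\bigr)^{-1}\nabla R(\gamma),
\qquad
\gamma_S^{-S'}=\gamma_S-\I_0(\gamma_S).
\]

\textbf{Assumptions.}
The first two hypotheses are Assumptions 4.1 and 4.2 of \cite{fu2021}.

\begin{assumption}\label{ass:compact}
The sets $\Gamma$ and $\mathcal Z$ are compact.
\end{assumption}

\begin{assumption}\label{ass:smooth}
For $\gamma$ in a neighborhood of $\Gamma$, the $\gamma$-derivatives of $f$ and $h$ up to order three exist and are continuous in $(\gamma,z)$. On $\Gamma$, the terms $f$ and $h(\cdot,z)$ are strongly convex with moduli $c_f>0$ and $c_h(z)>0$, and $c_h$ is continuous.
\end{assumption}

The third is used in \cite{fu2021} without being listed, both in deriving the algorithm and in proving their Theorem 4.1. It holds when the minimizers are interior to $\Gamma$. The theorem is false without it (Remark \ref{rem:boundary}).

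\begin{assumption}\label{ass:crit}
For $\tau\in[-1,0]$, every minimizer of $F_\tau$ over $\Gamma$ is a critical point of $F_\tau$.
\end{assumption}

\textbf{Constants.}
Let $D$ be the diameter of $\Gamma$, and let $c=\frac12\min\{c_f,\min_{\mathcal Z}c_h\}>0$. Take any term $u$ and any $x,y\in\Gamma$, and write $d=y-x$. Strong convexity, in the sense of \cite[Definition 4.3]{fu2021}, gives
\begin{equation}\label{eq:lower}
\langle\nabla u(y)-\nabla u(x),d\rangle\ge c\|d\|^2,\qquad \nabla^2u(x)\succeq cI .
\end{equation}
Compactness and Taylor's theorem give a constant $L$, independent of $u$, $x$ and $y$, with\footnote{The set $\Gamma$ need not be convex. Choose $r>0$ so that the derivatives are defined, and hence uniformly bounded, on the closed $r$-neighborhood of $\Gamma$. Taylor's theorem gives the last bound when $\|d\|\le r$. When $\|d\|>r$, its left side is uniformly bounded and $\|d\|^2>r^2$, so it suffices to enlarge $L$.}
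\begin{equation}\label{eq:upper}
\|\nabla u(x)\|\le L,\qquad \|\nabla^2u(x)\|\le L,\qquad
\|\nabla u(y)-\nabla u(x)-\nabla^2u(x)d\|\le L\|d\|^2 .
\end{equation}
Set $\kappa=L/c$ and $C=(1+D)\kappa^2(1+\kappa)^2$. Neither depends on $n$, $S$ or $S'$. Summing over terms, we have on $\Gamma$
\begin{equation}\label{eq:sum}
\nabla^2F_\tau\succeq cN_\tau I,\qquad \|\nabla R\|,\ \|\nabla^2R\|\le mL,
\qquad\text{and so}\qquad \|\I_\tau\|\le \kappa m/N_\tau .
\end{equation}

\section{Bayesian Inference Forgetting}
\label{sec:main}

\subsection{Theoretical Guarantee}
\label{sec:guarantee}

We first establish \eqref{eq:star}, then evaluate it at two critical points, and finally read off the theorem.

\begin{lemma}\label{lem:star}
Under Assumptions \ref{ass:compact} and \ref{ass:smooth}, every nonnegative combination $u$ of terms satisfies \eqref{eq:star} for all $x,y\in\Gamma$.
\end{lemma}

\begin{proof}
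For a single term, $L\|y-x\|^2$ lies between the two sides of \eqref{eq:star}, by \eqref{eq:upper} and \eqref{eq:lower}. The left side is a seminorm in $u$ and the right side is linear in $u$, so the inequality passes to nonnegative combinations.
\end{proof}

\begin{lemma}\label{lem:two}
Under Assumptions \ref{ass:compact} and \ref{ass:smooth}, let $s,t\in[-1,0]$ and $x,y\in\Gamma$ satisfy $\nabla F_s(x)=\nabla F_t(y)=0$. Then
\begin{equation}\label{eq:two}
\|y-x-(t-s)\I_s(x)\|\le C\,\frac{m^2}{N_s^2}\,(t-s)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Put $d=y-x$, $w=(t-s)\I_s(x)$ and $H=\nabla^2F_s(x)$. Since $F_t=F_s+(t-s)R$,
\[
\nabla F_t(y)-\nabla F_t(x)=-(t-s)\nabla R(x)=Hw,\qquad
\nabla^2F_t(x)=H+(t-s)\nabla^2R(x).
\]
Substitute these into \eqref{eq:star} with $u=F_t$. The triangle and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:relative}
\|H(d-w)\|\le |t-s|\,\bigl(\kappa\|\nabla R(x)\|+\|\nabla^2R(x)\|\bigr)\,\|d\| .
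\end{equation}
Let $\eta=\kappa(1+\kappa)m|t-s|/N_s$. By \eqref{eq:relative} and \eqref{eq:sum}, we have $\|d-w\|\le\eta\|d\|$ and $\|w\|\le\eta$. Using the first of these twice,
\[
\|d-w\|\le\eta\|d\|\le\eta\bigl(\|w\|+\eta\|d\|\bigr)\le(1+D)\eta^2 . \qedhere
\]
\end{proof}

The following statement contains Theorems 4.1--4.3 and Corollaries 4.1--4.2 of \cite{fu2021}. Derivatives at the ends of $[-1,0]$ are one-sided.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{ass:compact}--\ref{ass:crit}, the following hold for every $S'\subset S$ and $\tau\in[-1,0]$.
\begin{enumerate}
\item The energy $F_\tau$ has exactly one critical point $\hat\gamma(\tau)$ in $\Gamma$, and this is its unique global minimizer.
\item The path $\hat\gamma$ is differentiable, with $\hat\gamma'(\tau)=\I_\tau(\hat\gamma(\tau))$ and $\|\hat\gamma'(\tau)\|\le\kappa m/N_\tau$.
\item The path $\hat\gamma$ is twice continuously differentiable, with $\|\hat\gamma''(\tau)\|\le 2Cm^2/N_\tau^2$.
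\item The output of BIF satisfies $\|\gamma_{S-S'}-\gamma_S^{-S'}\|\le Cm^2/(n+1)^2$.
\end{enumerate}
For fixed $m$, the three bounds are $O(1/n)$, $O(1/n^2)$ and $O(1/n^2)$, uniformly in $\tau$.
\end{theorem}

\begin{proof}
{\it Part 1.} A minimizer exists by compactness, and every minimizer is critical. Taking $s=t$ in \eqref{eq:two} shows that any two critical points coincide.

{\it Part 2.} Take $x=\hat\gamma(s)$ and $y=\hat\gamma(t)$ in \eqref{eq:two}, divide by $|t-s|$, and let $t\to s$. This gives $\hat\gamma'(s)=\I_s(\hat\gamma(s))$, whose norm is bounded in \eqref{eq:sum}.

{\it Part 3.} The map $(\tau,\gamma)\mapsto\I_\tau(\gamma)$ is $C^1$ near $[-1,0]\times\Gamma$, because the terms are $C^3$ and the Hessian is invertible there. By Part 2 and the chain rule, $\hat\gamma$ is $C^1$ and then $C^2$. Hence
\[
\hat\gamma''(s)=\lim_{t\to s}\frac{2\bigl(\hat\gamma(t)-\hat\gamma(s)-(t-s)\hat\gamma'(s)\bigr)}{(t-s)^2},
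\]
and \eqref{eq:two} bounds the norm of this quotient by $2Cm^2/N_s^2$.

{\it Part 4.} This is \eqref{eq:two} with $s=0$ and $t=-1$.
\end{proof}

\begin{remark}\label{rem:boundary}
Part 4 uses Assumption \ref{ass:crit} only at $\tau=0$ and $\tau=-1$, but the assumption cannot be omitted. Take $\Gamma=[0,1]$, $\mathcal Z=[1,2]$, $f(\gamma)=\frac12(\gamma+1)^2$ and $h(\gamma,z)=\frac12(\gamma+z)^2$. Every $F_\tau$ is minimized at $0$, whereas removing $z_j$ by BIF returns $z_j/(n+1)$.
\end{remark}

\subsection{Forgetting without Strong Convexity}

The derivation of \eqref{eq:relative} uses only \eqref{eq:star} and the two optimality conditions. It therefore applies even when there is no global curvature bound from which to prove a stability lemma. In this subsection we drop Assumptions \ref{ass:compact}--\ref{ass:crit} and take $\Gamma=\R^K$.

\begin{corollary}\label{cor:qsc}
Let every term $u$ be convex and $C^3$. Suppose that, for a common constant $\kappa$,
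\[
\|\nabla^3u(\gamma)[d,d]\|\le\kappa\langle\nabla^2u(\gamma)d,d\rangle\qquad\text{for all }\gamma,d\in\R^K .
\]
Suppose also that minimizers $\gamma_S$ and $\gamma_{S-S'}$ exist, that $H=\nabla^2F(\gamma_S,S)$ is invertible, and that
\[
\eta:=\|H^{-1}\|\bigl(\kappa\|\nabla R(\gamma_S)\|+\|\nabla^2R(\gamma_S)\|\bigr)<1 .
\]
Then
\[
\|\gamma_{S-S'}-\gamma_S^{-S'}\|\le\frac{\eta}{1-\eta}\,\|\I_0(\gamma_S)\| .
\]
\end{corollary}

\begin{proof}
With $d=y-x$, the left side of \eqref{eq:star} for a term $u$ is
\[
\Bigl\|\int_0^1(1-r)\,\nabla^3u(x+rd)[d,d]\,\mathrm{d}r\Bigr\|
\le\kappa\int_0^1\langle\nabla^2u(x+rd)d,d\rangle\,\mathrm{d}r
=\kappa\langle\nabla u(y)-\nabla u(x),d\rangle .
\]
Thus \eqref{eq:star} holds for the terms and for their sums. Apply \eqref{eq:relative} with $s=0$, $t=-1$, $x=\gamma_S$ and $y=\gamma_{S-S'}$. It gives $\|d-w\|\le\eta\|d\|\le\eta\|w\|+\eta\|d-w\|$ for $w=-\I_0(\gamma_S)$, and the claim follows by rearranging.
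\end{proof}

The condition on the terms is quasi-self-concordance \cite{bach2010,doikov2023}. It holds for convex quadratics. It also holds for logistic losses $\phi(\langle a,\gamma\rangle)$ with $\phi(r)=\log(1+e^{r})$ and $\|a\|\le\kappa$, since $|\phi'''|\le\phi''$. Given $\kappa$, the bound is computed from the trained model alone.

\section{Forgetting Algorithms for Bayesian Inference}
\label{sec:alg}

Two choices of energy recover the parameter guarantees in Theorems 5.1 and 5.3 of \cite{fu2021}. In each case we suppose that the chosen energy satisfies Assumptions \ref{ass:compact}--\ref{ass:crit}.

\subsection{Variational Inference Forgetting}

For a variational family $\{q_\gamma\}$ and a prior $p(\theta)$, take
\[
h(\gamma,z)=-\E_{q_\gamma}\log p(z|\theta),\qquad f(\gamma)=\KL(q_\gamma(\theta)\,\|\,p(\theta)).
\]
Then $F$ is the negative evidence lower bound, and $\I_0(\gamma_S)$ is the variational inference influence function of \cite{fu2021}. Their Theorem 5.1 is Part 4 of Theorem \ref{thm:main} with $m=1$.

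Fu {\it et al.} call a removal {\it $\varepsilon$-certified} when the KL divergence of the processed model from the retrained model is at most $\varepsilon$. For one datum and a mean-field Gaussian family they obtain $\varepsilon=O(1/n^2)$. The same hypotheses in fact give $O(1/n^4)$.

\begin{corollary}
Let $q_\gamma$ be the product Gaussian whose means and standard deviations are the coordinates of $\gamma$. If all standard deviations in $\gamma_S^{-S'}$ and $\gamma_{S-S'}$ are at least $M_1>0$, then
\[
\KL\bigl(q_{\gamma_S^{-S'}}\,\big\|\,q_{\gamma_{S-S'}}\bigr)\le\frac{2C^2m^4}{M_1^2(n+1)^4}.
\]
\end{corollary}

\begin{proof}
Consider one factor, with parameters $(\mu_1,\sigma_1)$ and $(\mu_2,\sigma_2)$, and put $r=\sigma_1/\sigma_2$. Its divergence is
\[
\frac{(\mu_1-\mu_2)^2}{2\sigma_2^2}+\frac{r^2-1+\log r^{-2}}{2}.
\]
As $\log r^{-2}\le r^{-2}-1$, the second summand is at most
\[
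\tfrac12(r-r^{-1})^2=\tfrac12(\sigma_1-\sigma_2)^2(\sigma_1^{-1}+\sigma_2^{-1})^2\le 2(\sigma_1-\sigma_2)^2/M_1^2 .
\]
The total divergence is therefore at most $2\|\gamma_S^{-S'}-\gamma_{S-S'}\|^2/M_1^2$. Now apply Theorem \ref{thm:main}.
\end{proof}

\subsection{MCMC Forgetting}

Here the parameter is a translation $\Delta$ of the posterior, with $0\in\Gamma$. Take
\[
h(\Delta,z)=-\E_{p(\theta|S)}\log p(z|\theta+\Delta),\qquad f(\Delta)=-\E_{p(\theta|S)}\log p(\theta+\Delta).
\]
The MCMC influence function of \cite{fu2021} is $\I_0(0)$, written there with the derivatives inside the expectations.

\begin{corollary}
The minimizer $\hat\Delta$ of $\KL\bigl(p(\theta|S)\,\|\,p(\theta+\Delta|S-S')\bigr)$ over $\Gamma$ satisfies
\[
\|\hat\Delta+\I_0(0)\|\le Cm^2/(n+1)^2 .
\]
\end{corollary}

\begin{proof}
For $T\in\{S,S-S'\}$, Bayes' rule shows that $\KL(p(\theta|S)\,\|\,p(\theta+\Delta|T))$ differs from $F(\Delta,T)$ by a constant. For $T=S$ the divergence vanishes at $\Delta=0$. Hence $\gamma_S=0$ and $\gamma_{S-S'}=\hat\Delta$, and Part 4 of Theorem \ref{thm:main} applies.
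\end{proof}

In this application $f$ and $h$ themselves depend on $S$. Reading the bound as a rate in $n$ requires $c$, $L$ and $D$ to be uniform in $S$, as is implicit in \cite{fu2021}.

\section{Conclusion}

The main guarantee for BIF follows from one comparison between a Taylor remainder and a monotonicity gap. The comparison is made for a single datum, survives summation unchanged, and is evaluated by the optimality conditions. The resulting two-point estimate gives uniqueness when the two weights agree, the derivative bounds when they are close, and the $O(1/n^2)$ forgetting error when they are the ends of the interval.

\end{document}
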